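# Global optimal control with second-moment multiple shooting relaxations

Claude

*Autonomous unpublished manuscript*

## Summary

Diedam and Sager proved that multiple shooting gives an αBB bound at least as tight as single shooting, provided that certain inequalities between the estimators hold on all subgrids. We show that this assumption cannot be dropped for their relaxation, and we remove it by passing second moments through the shooting nodes. On every grid and box, the new convex relaxation is at least as tight as the αBB multiple shooting relaxation built from the same interval data. It is also at least as tight as the αBB single shooting relaxation whose Hessian bounds are composed from these data in midpoint-radius arithmetic. Against arbitrary valid single shooting factors, and for linearly convergent interval data, the estimators lose at most a term of third order in the box width. This order is optimal for relaxations that couple the shooting intervals through second moments.

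## KEYWORDS

global optimization, multiple shooting, optimal control, semidefinite relaxation

## 1 | INTRODUCTION

This paper is about lower bounds for the global minimum of the following problem.

**Definition 1.** (Control problem on a shooting grid)

For a grid $0=t_0<\dots<t_N=t_f$, consider

$$
\begin{aligned}
\min_q\quad & c^Tx(t_f)\\
\text{subject to}\quad & \dot x(t)=f_i(x(t),q), && t\in[t_i,t_{i+1}),\quad i=0,\dots,N-1,\\
& x(0)=x^0,\quad x(t_i)\in\mathcal X_i, && i=1,\dots,N,\\
& q\in\mathcal Q^0,
\end{aligned}\tag{1}
$$

with $c\in\mathbb R^{n_x}_+$ and compact boxes $\mathcal Q^0\subset\mathbb R^{n_q}$ and $\mathcal X_i\subset\mathbb R^{n_x}$.

**Assumption 2.** (Smoothness and existence)

Each $f_i$ is twice continuously differentiable, and every initial value problem below has a solution on its whole time interval. This assumption is in force throughout.

**Remark 3.** (Scope)

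The dependence of $f_i$ on $i$ accommodates piecewise defined control functions. Taking all $f_i$ equal gives the discretized problem of Diedam and Sager.<sup>1</sup>

**Definition 4.** (Shooting maps)

Let $x^i(q)$ be the state at time $t_i$ for the control $q$. Let $F^i(s,q)$ be the state at time $t_{i+1}$ of the solution that starts from $s$ at time $t_i$. Put

$$G^i(s,q):=(F^i(s,q),q),\qquad G^{mn}:=G^{n-1}\circ\dots\circ G^m\quad(m<n).$$

*Single shooting* minimizes $J(q):=c^Tx^N(q)$ subject to $x^i(q)\in\mathcal X_i$. *Multiple shooting*<sup>2</sup> has additional variables $s^0,\dots,s^N$. With $z^i:=(s^i,q)$, it minimizes $c^Ts^N$ subject to $s^0=x^0$, $z^{i+1}=G^i(z^i)$, and $s^i\in\mathcal X_i$.

Spatial Branch&Bound needs a lower bound on each box $\mathcal Q\subseteq\mathcal Q^0$. The αBB method<sup>3</sup> obtains one from interval Hessians, and it was first applied to problem 1 through single shooting.<sup>4,5</sup> Other methods construct convex and concave estimators of the states from differential inequalities.<sup>6,7</sup>

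Diedam and Sager<sup>1</sup> applied αBB to multiple shooting. Their main result, Theorem 16, states that the resulting bound is at least the single shooting bound. It rests on their Assumption 15: at the relaxed optimum, inserting a node must not weaken the estimators, and this must hold on every subgrid. They support the assumption by heuristic arguments and experiments. We know of no later result that removes it.

The obstruction is that the αBB matching conditions forget how the states are correlated with each other and with the controls. We retain this information as second moments and obtain the following results, where $w$ is the width of $\mathcal Q$.

- *Dominance (Theorem 15).* For every problem, grid, and box, the new bound is at least the αBB multiple shooting bound built from the same interval data. It is also at least the αBB single shooting bound, if the Hessian enclosures of the latter are composed from these data in midpoint-radius arithmetic. For arbitrary valid single shooting factors, the same holds after an explicit increase of the factors. If the interval data converge linearly, this increase changes the estimators by $O(w^3)$.
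- *Strict gain (Theorem 17 and Proposition 20).* For linearly convergent data, the new bound is exact on all small boxes that contain a minimizer satisfying a strong second-order condition. On one family of problems it is exact at the root, whereas both αBB relaxations, and even the convex envelopes of the states, need exponentially many control boxes.
- *Sharpness (Theorem 19).* There are problems on which every convex relaxation that couples the intervals only through moments of degree at most $d$ loses a term of order $w^{d+1}$ against single shooting with exact Hessian ranges. Hence the assumption of Diedam and Sager cannot be dropped for their relaxation, and the third-order loss cannot be removed for ours.

Several ingredients are known. The closest comparison result is due to Anstreicher,<sup>8</sup> who showed that a semidefinite relaxation with diagonal constraints dominates αBB for quadratic programs. Our Lemma 14 adapts his argument. Moment relaxations of control problems with polynomial data are well established,<sup>9</sup> including sparse versions that share moments between time steps.<sup>10,11</sup> Describing a nonlinear map by quadratic inequalities is common in neural network verification,<sup>12</sup> and replacing uncertain scalars by contractions is a standard device of robust control.<sup>13</sup> The new step is Lemma 13. It shows that our matching conditions are preserved under composition of general smooth maps, which takes over the role of the removed assumption.

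Section 2 collects the interval tools, and Section 3 defines the three relaxations. Section 4 contains the comparison theorems and Section 5 the examples. Extensions follow in Section 6 and a summary in Section 7.

## 2 | PRELIMINARIES

**TABLE 1** Notation

| Symbol | Meaning |
|---|---|
| $i,m,n$ | Time indices |
| $j,k,l,a,b$ | Component indices |
| $w$ | Longest edge of the box $\mathcal Q$ |
| $A\pm\Delta A$ | Interval matrix with midpoint $A$ and radius $\Delta A\ge0$ |
| $\psi(v)$ | $(v-\underline v)(v-\bar v)$ for a variable $v\in[\underline v,\bar v]$ |
| $\operatorname{val}$ | Optimal value, $+\infty$ if the problem is infeasible |

The αBB estimators of a function $\phi$ on a box are

$$\phi_{\rm cv}(v)=\phi(v)+\sum_a\alpha_{{\rm cv},a}\psi(v_a),\qquad \phi_{\rm cc}(v)=\phi(v)-\sum_a\alpha_{{\rm cc},a}\psi(v_a).\tag{2}$$

Nonnegative factors are *valid* if $\nabla^2\phi_{\rm cv}\succeq0\succeq\nabla^2\phi_{\rm cc}$ on the box. If a symmetric interval matrix $\mathcal H=H\pm\Delta H$ encloses $\nabla^2\phi$, then the *Gershgorin factors* $\alpha_{\rm cv}=\alpha(\mathcal H)$ and $\alpha_{\rm cc}=\alpha(-\mathcal H)$ are valid,<sup>3</sup> where

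$$\alpha_a(\mathcal H):=\frac12\max\Big\{0,\;-H_{aa}+\Delta H_{aa}+\sum_{b\ne a}\big(|H_{ab}|+\Delta H_{ab}\big)\Big\}.$$

These factors do not decrease when $\mathcal H$ is enlarged. For vectors $\zeta_a$ in a Euclidean space, the inequalities $2|\langle\zeta_a,\zeta_b\rangle|\le2\|\zeta_a\|\|\zeta_b\|\le\|\zeta_a\|^2+\|\zeta_b\|^2$ give

$$E_{\mathcal H}(\zeta):=\sum_{a,b}\Big(H_{ab}\langle\zeta_a,\zeta_b\rangle-\Delta H_{ab}\|\zeta_a\|\|\zeta_b\|\Big)\ \ge\ -2\sum_a\alpha_a(\mathcal H)\|\zeta_a\|^2.\tag{3}$$

**Definition 5.** (Interval data)

The interval data for a box $\mathcal Q\subseteq\mathcal Q^0$ consist of

- compact boxes $\mathcal S_0=\{x^0\}$ and $\mathcal S_i\supseteq x^i(\mathcal Q)$, with $\mathcal Z_i:=\mathcal S_i\times\mathcal Q$;
- enclosures $\mathcal A^i=A^i\pm\Delta A^i$ of the Jacobian $DG^i$ on $\mathcal Z_i$;
- symmetric enclosures $\mathcal H^{i,j}=H^{i,j}\pm\Delta H^{i,j}$ of the Hessians $\nabla^2G^i_j$ on $\mathcal Z_i$.

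The trivial components $j>n_x$ are enclosed exactly. The boxes are *nested* if $G^i(\mathcal Z_i)\subseteq\mathcal Z_{i+1}$ for all $i$. Put $\mathcal B_0:=\mathcal S_0$ and $\mathcal B_i:=\mathcal S_i\cap\mathcal X_i$. We assume that these boxes are nonempty, since otherwise $\mathcal Q$ can be discarded. The terms $\psi$ refer to $\mathcal Q$ for the controls and to $\mathcal B_i$ for $s^i$.

**Remark 6.** (Bound tightening)

Algorithm 3 of Diedam and Sager also shrinks $\mathcal S_i$ using the values of the estimators at a single control. This step can remove feasible trajectories: for $\dot x=q$ it reduces $\mathcal S_1$ to one point. We use neither this step nor the fourth-order estimate that depends on it.

Derivatives over several intervals can be enclosed by the chain rule, as in the $C^r$-Lohner algorithm.<sup>14</sup> The next definition does so without fixing an order of evaluation.

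**Definition 7.** (Chain rule enclosures)

Let $\varepsilon=(\varepsilon^i)$ be a family of matrices of independent indeterminates, and let $\varepsilon',\varepsilon''$ be two further such families. Let $\delta=(\delta^{i,j})$ be a family of symmetric matrices of further indeterminates. With the entrywise product $\odot$, put

$$A^i(\varepsilon):=A^i+\Delta A^i\odot\varepsilon^i,\qquad H^{i,j}(\delta):=H^{i,j}+\Delta H^{i,j}\odot\delta^{i,j}.$$

Define the polynomial matrices $\Pi^{mm}:=I$ and, for $m<n$,

$$
\begin{aligned}
\Pi^{mn}(\varepsilon)&:=A^{n-1}(\varepsilon)\cdots A^m(\varepsilon),\\
\Theta^{mn,j}&:=\sum_{i=m}^{n-1}\sum_b\Pi^{i+1,n}_{jb}(\varepsilon)\;\Pi^{mi}(\varepsilon')^T\,H^{i,b}(\delta)\,\Pi^{mi}(\varepsilon'').
\end{aligned}\tag{4}
$$

For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients, and put $[P]:=P(0)\pm\|P-P(0)\|_1$. The *chain rule enclosures* are, entrywise,

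$$\mathcal A^{mn}:=[\Pi^{mn}],\qquad\mathcal H^{mn,j}:=[\Theta^{mn,j}].$$

Exchanging $\varepsilon'$ and $\varepsilon''$ transposes $\Theta^{mn,j}$, so $\mathcal H^{mn,j}$ is symmetric. Suppose that the orbit of a point $p$ stays in $\mathcal Z_m,\dots,\mathcal Z_{n-1}$. By the chain rule, $DG^{mn}(p)$ and $\nabla^2G^{mn}_j(p)$ are values of (4) at arguments in $[-1,1]$, so they lie in the chain rule enclosures. In particular, the control block of $\mathcal H^{0i,j}$ encloses $\nabla^2x^i_j$ on $\mathcal Q$.

Every evaluation of (4) in midpoint-radius arithmetic<sup>15</sup> returns intervals that contain the chain rule enclosures, by Lemma 21 in the Appendix. This covers forward and adjoint evaluation, with arbitrary real changes of basis against the wrapping effect. The chain rule enclosures serve only for comparison and need not be computed.

The following assumption is used only where it is stated.

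**Assumption 8.** (Linear convergence of the interval data)

The widths of the $\mathcal S_i$ and the entries of $\Delta A^i$ and $\Delta H^{i,j}$ are $O(w)$, uniformly over all sufficiently small boxes $\mathcal Q\subseteq\mathcal Q^0$.

This holds, for instance, for exact interval hulls if the second derivatives of the $f_i$ are locally Lipschitz. Under Assumption 8, the midpoints are bounded, since they are within $O(w)$ of derivatives along true trajectories. Hence the radii of the chain rule enclosures are $O(w)$ as well. All constants may depend on the problem and the grid.

## 3 | CONVEX RELAXATIONS OF SHOOTING PROBLEMS

### 3.1 | Single shooting

**Definition 9.** (αBB single shooting relaxation)

Let $x^i_{\rm cv}$ and $x^i_{\rm cc}$ be componentwise estimators (2) of $x^i$ on $\mathcal Q$ with valid factors $\alpha^{i,j}_{\rm cv}$ and $\alpha^{i,j}_{\rm cc}$. With $\mathcal B_i=[\underline s^i,\bar s^i]$, the relaxation is

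$$\min_{q\in\mathcal Q}\ c^Tx^N_{\rm cv}(q)\quad\text{subject to}\quad x^i_{\rm cv}(q)\le\bar s^i,\quad x^i_{\rm cc}(q)\ge\underline s^i,\quad i=1,\dots,N.\tag{SS$_{\rm cv}$}$$

### 3.2 | Multiple shooting

**Definition 10.** (αBB multiple shooting relaxation<sup>1</sup>)

Let $F^i_{\rm cv}$ and $F^i_{\rm cc}$ be the estimators (2) of $F^i$ with the Gershgorin factors of $\mathcal H^{i,j}$. For $i=0$ only the control block is used, because $s^0$ is fixed. The relaxation is

$$\min_{q\in\mathcal Q,\ s^i\in\mathcal B_i}\ c^Ts^N\quad\text{subject to}\quad F^i_{\rm cv}(z^i)\le s^{i+1}\le F^i_{\rm cc}(z^i),\quad i=0,\dots,N-1.\tag{MS$_{\rm cv}$}$$

### 3.3 | Multiple shooting with second moments

A *moment functional* is a linear functional $\Lambda$ on the polynomials of degree at most two in $(q,s^0,\dots,s^N)$ such that $\Lambda(1)=1$ and $\Lambda(\ell^2)\ge0$ for all affine $\ell$. Equivalently, it is a positive semidefinite matrix of moments. We write

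$$\langle\ell,\ell'\rangle:=\Lambda(\ell\ell'),\qquad\|\ell\|:=\Lambda(\ell^2)^{1/2}.$$

Modulo functions of norm zero, the affine functions form a Euclidean space $\mathcal E$.

**Definition 11.** (Second-moment relaxation)

Consider a map $G$ with input variables $z$, output variables $z^+$, and enclosures $A\pm\Delta A$ and $H^j\pm\Delta H^j$ of its derivatives. For a point $p$, called an *anchor*, put $\zeta:=z-p$ and $\zeta^+:=z^+-G(p)$. The *moment matching conditions at $p$* are, for all $j$,

$$\Big\|\zeta^+_j-\sum_aA_{ja}\zeta_a\Big\|\le\sum_a\Delta A_{ja}\|\zeta_a\|,\tag{5}$$

$$\Big|2\Lambda\big(\zeta^+_j-\nabla G_j(p)^T\zeta\big)-\sum_{a,b}H^j_{ab}\langle\zeta_a,\zeta_b\rangle\Big|\le\sum_{a,b}\Delta H^j_{ab}\|\zeta_a\|\|\zeta_b\|.\tag{6}$$

For anchor sets $\mathcal P_i\subseteq\mathcal Z_i$, the relaxation is

$$
\begin{aligned}
\min_\Lambda\quad&\Lambda(c^Ts^N)\\
\text{subject to}\quad&\Lambda\text{ is a moment functional},\\
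&\Lambda(\psi(v))\le0\ \text{ for every scalar variable }v,\\
&\text{(5) and (6) for }G^i:z^i\mapsto z^{i+1}\text{ at all }p\in\mathcal P_i,\quad i=0,\dots,N-1.
\end{aligned}\tag{MS$_2^{\mathcal P}$}
$$

We write (MS$_2$) if $\mathcal P_i=\mathcal Z_i$ for all $i$. The *anchors of a control* $\hat q\in\mathcal Q$ are the points $(x^i(\hat q),\hat q)$, $i=0,\dots,N-1$.

Since $\psi(\Lambda(v))=\Lambda(\psi(v))-\|v-\Lambda(v)\|^2\le0$, the first moments lie in $\mathcal Q$ and $\mathcal B_i$. Moreover, $\|s^0_j-x^0_j\|=0$ for all $j$.

**Lemma 12.** (Convexity and sparsity)

Problem (MS$_2^{\mathcal P}$) is a convex relaxation of problem 1 on $\mathcal Q$ with a compact feasible set. For finite anchor sets it is a semidefinite program.

Suppose that $F^i$ and its enclosures involve only the controls in an index set $K_i$, and that each control belongs to a nonempty run of consecutive sets $K_i$. Then only the moments of $(s^i,q_{K_i},s^{i+1})$ are needed. The moment matrix can be replaced by $N$ overlapping positive semidefinite blocks of order $1+2n_x+|K_i|$.

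**Proof.** Let $\Lambda$ be the evaluation at a feasible trajectory, so that $\|\cdot\|$ is the absolute value. Then (5) follows from the mean value theorem and (6) from Taylor's theorem on the segment between $p$ and $z^i$. Thus the problem is a relaxation.

Inner products are linear in $\Lambda$. Each product $\|\zeta_a\|\|\zeta_b\|$ is therefore the geometric mean of two nonnegative linear functions, which is concave and representable by a $2\times2$ matrix inequality. Condition (6) and the square of (5) bound linear functions by nonnegative combinations of such means. This proves convexity and semidefinite representability. The constraints $\Lambda(\psi(v))\le0$ bound all moments, so the closed feasible set is compact.

For the last claim, note that each variable occurs in a run of consecutive blocks. The pattern of the blocks is thus an interval graph. It is chordal, and each of its cliques lies in one block. By Grone et al,<sup>16</sup> a partial symmetric matrix with a chordal pattern has a positive semidefinite completion if all its fully specified principal submatrices are positive semidefinite. □

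For piecewise constant controls, the size of the program with one anchor per interval is therefore linear in $N$. Algorithm 1 generates anchors in the manner of Kelley's cutting plane method.<sup>17</sup> Every iteration yields a valid lower bound.

> **Algorithm 1:** Anchor generation on a box $\mathcal Q$.
>
> **Initialize** the sets $\mathcal P_i$ with the anchors of any control in $\mathcal Q$.
>
> **Repeat** the following steps.
> 1. **Solve** (MS$_2^{\mathcal P}$). If it is infeasible, stop with the bound $+\infty$.
> 2. **Read** the first moments $(q,s)$ of a solution.
> 3. **Add** the points $(x^i(q),q)$ and $(s^i,q)$ to $\mathcal P_i$ for $i=0,\dots,N-1$.

## 4 | THEORETICAL RESULTS

We first show that the conditions on consecutive intervals imply the conditions on their union. The difficulty is that $\Lambda$ need not come from a distribution on trajectories, so the chain rule cannot be applied pointwise. We apply it in $\mathcal E$ instead.

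**Lemma 13.** (Composition of matching conditions)

Let $m<n$, and let $p^i\in\mathcal Z_i$ and $p^{i+1}=G^i(p^i)$ for $m\le i<n$. Suppose that a moment functional $\Lambda$ satisfies (5) and (6) for $G^i$ at $p^i$, for all these $i$. Then it satisfies (5) and (6) for $G^{mn}:z^m\mapsto z^n$ at $p^m$, with the enclosures $\mathcal A^{mn}$ and $\mathcal H^{mn,j}$.

**Proof.** Put $\zeta^i:=z^i-p^i$, with components regarded as elements of $\mathcal E$. A contraction is a linear map on $\mathcal E$ of norm at most one.

*Step 1: condition (5).* Fix $i$ and $j$, and put

$$\rho:=\zeta^{i+1}_j-\sum_aA^i_{ja}\zeta^i_a,\qquad R:=\sum_a\Delta A^i_{ja}\|\zeta^i_a\|.$$

By hypothesis, $\|\rho\|\le R$. Define contractions

$$T^i_{ja}e:=\frac{\langle\zeta^i_a,e\rangle}{R\,\|\zeta^i_a\|}\,\rho,$$

with $T^i_{ja}:=0$ if the denominator vanishes. Then $\sum_a\Delta A^i_{ja}T^i_{ja}\zeta^i_a=\rho$, that is,

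$$\zeta^{i+1}_j=\sum_a\big(A^i_{ja}+\Delta A^i_{ja}T^i_{ja}\big)\zeta^i_a.\tag{7}$$

Each monomial $\pi$ of an entry of $\Pi^{mi}$ contains at most one indeterminate from each interval. Let $\pi(T)$ be the product of the corresponding contractions, with later intervals on the left, and let the monomial $1$ correspond to the identity. Extend this substitution linearly. Induction on (7) gives

$$\zeta^i_j=\sum_k\Pi^{mi}_{jk}(T)\,\zeta^m_k,\qquad m\le i\le n.\tag{8}$$

Take $i=n$ and move the constant terms to the left. Every $\pi(T)$ is a contraction, so the remainder has norm at most $\sum_k\|\Pi^{mn}_{jk}-\Pi^{mn}_{jk}(0)\|_1\|\zeta^m_k\|$. This is (5) for $G^{mn}$.

*Step 2: the defects on one interval.* Put $g^i:=2\Lambda(\zeta^{i+1}-DG^i(p^i)\zeta^i)$. By (6), for each $i$ and $b$ there is $\vartheta\in[-1,1]$ with

$$g^i_b=\sum_{a,a'}\Big(H^{i,b}_{aa'}\langle\zeta^i_a,\zeta^i_{a'}\rangle+\vartheta\,\Delta H^{i,b}_{aa'}\|\zeta^i_a\|\|\zeta^i_{a'}\|\Big).$$

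Let $U^{i,b}_{aa'}=U^{i,b}_{a'a}$ be $\vartheta$ times the reflection that exchanges the directions of $\zeta^i_a$ and $\zeta^i_{a'}$. If these directions coincide or one vector vanishes, use the identity in place of the reflection. These maps are contractions, and

$$g^i_b=\sum_{a,a'}\Big\langle\zeta^i_a,\big(H^{i,b}_{aa'}+\Delta H^{i,b}_{aa'}U^{i,b}_{aa'}\big)\zeta^i_{a'}\Big\rangle.\tag{9}$$

*Step 3: condition (6).* Since $p^i\in\mathcal Z_i$, there is a real family $\hat\varepsilon$ with entries in $[-1,1]$ such that $DG^i(p^i)=A^i(\hat\varepsilon)$ for $m\le i<n$. Telescoping gives

$$2\Lambda\big(\zeta^n_j-\nabla G^{mn}_j(p^m)^T\zeta^m\big)=\sum_{i=m}^{n-1}\sum_b\Pi^{i+1,n}_{jb}(\hat\varepsilon)\,g^i_b.\tag{10}$$

Each monomial that arises in expanding $\Theta^{mn,j}$ factors uniquely as $\pi(\varepsilon)\pi'(\varepsilon')\sigma(\delta)\pi''(\varepsilon'')$, where $\sigma$ is $1$ or a single indeterminate. Define a linear functional $\Omega_{kl}$ on the span of these monomials by

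$$\Omega_{kl}(\pi\pi'\sigma\pi''):=\pi(\hat\varepsilon)\,\big\langle\pi'(T)\zeta^m_k,\ \sigma(U)\,\pi''(T)\zeta^m_l\big\rangle.$$

Insert (8) into (9), and (9) into (10). Comparison with (4) shows that the right-hand side of (10) equals

$$\sum_{k,l}\Omega_{kl}\big(\Theta^{mn,j}_{kl}\big).$$

We have $\Omega_{kl}(1)=\langle\zeta^m_k,\zeta^m_l\rangle$. On every other monomial, $|\Omega_{kl}|\le\|\zeta^m_k\|\|\zeta^m_l\|$. Separating the constant terms now gives (6) with the enclosure $[\Theta^{mn,j}]$. □

The second lemma converts condition (6) into αBB inequalities.

**Lemma 14.** (Tangent planes of the estimators)

Let $\Lambda$ satisfy $\Lambda(\psi(z_a))\le0$ for all $a$, and let it satisfy (6) at $p$ for the component $j$ with enclosure $\mathcal H$. Suppose that $\alpha\ge0$ and

$$E_{\mathcal H}(\zeta)\ge-2\sum_a\alpha_a\|\zeta_a\|^2.\tag{11}$$

Then $\phi(z):=G_j(z)+\sum_a\alpha_a\psi(z_a)$ satisfies

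$$\Lambda(z^+_j)\ge\phi(p)+\nabla\phi(p)^T(\Lambda(z)-p).$$

If (11) holds for $-\mathcal H$, the reverse inequality holds for $G_j-\sum_a\alpha_a\psi(z_a)$.

**Proof.** By (6) and (11),

$$\Lambda(z^+_j)\ge G_j(p)+\nabla G_j(p)^T\Lambda(\zeta)-\sum_a\alpha_a\|\zeta_a\|^2.$$

Applying $\Lambda$ to the identity $\psi(z_a)=\psi(p_a)+\psi'(p_a)\zeta_a+\zeta_a^2$ gives

$$-\|\zeta_a\|^2\ge\psi(p_a)+\psi'(p_a)\Lambda(\zeta_a).$$

Combining the two inequalities proves the first claim. The second follows by changing the signs of $G_j$ and $z^+_j$. □

**Theorem 15.** (Second-moment multiple shooting dominates the αBB relaxations)

Let the grid, the box $\mathcal Q$, and the interval data be arbitrary. Let $\Lambda$ be feasible for (MS$_2$), with first moments $(q,s)$.

**(a)** The point $(q,s)$ is feasible for (MS$_{\rm cv}$). If the boxes are nested, then $\Lambda$ also restricts to feasible points of (MS$_2$) and (MS$_{\rm cv}$) on every subgrid that contains $t_0$ and $t_N$, where the subgrid carries the chain rule enclosures.

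**(b)** Let the single shooting factors be the Gershgorin factors of any symmetric interval matrices that contain the control blocks of $\mathcal H^{0i,j}$. Then

$$x^i_{\rm cv}(q)\le s^i\le x^i_{\rm cc}(q),\qquad i=1,\dots,N,\tag{12}$$

and consequently

$$\operatorname{val}({\rm MS}_2)\ \ge\ \max\big\{\operatorname{val}({\rm SS_{cv}}),\ \operatorname{val}({\rm MS_{cv}})\big\}.\tag{13}$$

**(c)** Let the single shooting factors be any valid factors. Let $\beta^{i,j}_k$ be the $k$th row sum of the radius of the control block of $\mathcal H^{0i,j}$. Then (12) and (13) hold once $\beta^{i,j}$ is added to $\alpha^{i,j}_{\rm cv}$ and $\alpha^{i,j}_{\rm cc}$. Under Assumption 8, this changes the estimators by $O(w^3)$. No addition is needed for an estimator that satisfies

$$\nabla^2x^i_{j,\rm cv}\succeq2\operatorname{diag}\beta^{i,j}\qquad\text{or}\qquad-\nabla^2x^i_{j,\rm cc}\succeq2\operatorname{diag}\beta^{i,j},$$

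respectively, on $\mathcal Q$.

**Proof.** For an anchor at time $t_0$, the state components of $\zeta$ have norm zero. Only the control blocks of the enclosures matter in that case.

(a) The point $p=\Lambda(z^i)$ lies in $\mathcal Z_i$ and is therefore an anchor. By (3), the Gershgorin factors satisfy (11). The linear term in Lemma 14 vanishes at this anchor, and we obtain the matching inequalities of (MS$_{\rm cv}$).

Now let the boxes be nested, and let $t_m<t_n$ be neighbors in a subgrid. The orbit of any point of $\mathcal Z_m$ stays in the boxes. Lemma 13 thus gives (5) and (6) for $G^{mn}$ at every point of $\mathcal Z_m$. Hence $\Lambda$ restricts to a feasible point of (MS$_2$) on the subgrid, and the first part applies there.

(b) The anchors of $q$ lie in the boxes $\mathcal Z_i$ by Definition 5. Lemma 13 with $m=0$ gives (6) for $G^{0i}$ at $p=(x^0,q)$. By (3) and the monotonicity of the Gershgorin factors, the single shooting factors satisfy (11). Since $\Lambda(z^0)=p$, Lemma 14 yields (12).

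As $s^i\in\mathcal B_i$, the control $q$ is feasible for (SS$_{\rm cv}$). As $c\ge0$, we have $c^Tx^N_{\rm cv}(q)\le c^Ts^N$. Together with (a), this proves (13).

(c) Use the same anchor. Let $\mathcal H=H\pm\Delta H$ be the control block of $\mathcal H^{0i,j}$, and put $X:=\nabla^2x^i_j(q)$. Since $|X-H|\le\Delta H$ entrywise and $\Delta H$ is symmetric,

$$
\begin{aligned}
E_{\mathcal H}(\zeta)&\ge\sum_{k,l}X_{kl}\langle\zeta_k,\zeta_l\rangle-2\sum_{k,l}\Delta H_{kl}\|\zeta_k\|\|\zeta_l\|\\
&\ge\sum_{k,l}\big(X-2\operatorname{diag}\beta^{i,j}\big)_{kl}\langle\zeta_k,\zeta_l\rangle.
\end{aligned}
$$

Gram matrices are positive semidefinite. So (11) holds for every $\alpha\ge0$ with $X+2\operatorname{diag}(\alpha-\beta^{i,j})\succeq0$. This covers $\alpha=\alpha^{i,j}_{\rm cv}+\beta^{i,j}$ in general, and $\alpha=\alpha^{i,j}_{\rm cv}$ under the stated matrix inequality. The overestimators are treated with $-X$ and $-\mathcal H$, and we conclude as in (b). Finally, Assumption 8 gives $\beta^{i,j}=O(w)$, while $|\psi(q_k)|\le w^2/4$. □

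Part (b) does not cover every validated integrator. Taylor models over the whole horizon,<sup>18</sup> which Diedam and Sager use in their experiments, can detect cancellations that are invisible in the data of the individual intervals. They fall under part (c), and Theorem 19 shows that some loss is then unavoidable.

Problem (MS$_2$) has infinitely many constraints, but finite programs inherit the comparison.

**Corollary 16.** (Finitely many anchors)

Let the single shooting factors be as in Theorem 15(b).

1. If $\hat q$ is a Karush-Kuhn-Tucker point of (SS$_{\rm cv}$) and $\mathcal P$ contains the anchors of $\hat q$, then $\operatorname{val}({\rm MS}_2^{\mathcal P})\ge\operatorname{val}({\rm SS_{cv}})$.
2. The bounds computed by Algorithm 1 are nondecreasing. Their limit, or their final value $+\infty$, is at least the right-hand side of (13).

**Proof.** Suppose that $\mathcal P$ contains the anchors of a control $\hat q$. By Lemmas 13 and 14, the first moments of every feasible $\Lambda$ satisfy (12) with the estimators replaced by their tangent planes at $\hat q$. So $\operatorname{val}({\rm MS}_2^{\mathcal P})$ is at least the value of the linearization of (SS$_{\rm cv}$) at $\hat q$. A Karush-Kuhn-Tucker point solves both this linear program and the convex problem (SS$_{\rm cv}$), with the same value. This proves the first claim.

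The bounds of Algorithm 1 are nondecreasing because constraints are only added. If it does not stop, choose a convergent subsequence of the first moments. Each member satisfies the tangent inequalities of both αBB relaxations at the preceding member. The estimators are continuously differentiable, so the limit point satisfies (12) and the constraints of (MS$_{\rm cv}$). Its objective value is the limit of the bounds. □

Near a regular minimizer, the comparison holds for all valid single shooting factors without any loss. Write the bounds in $\mathcal Q^0$ and $\mathcal X_i$ as $\ell_\nu\ge0$, where each $\ell_\nu$ is plus or minus the difference between one variable and a constant. For an affine function $\ell$, put $\tilde\ell(q):=\ell(q,x^0,x^1(q),\dots,x^N(q))$.

**Theorem 17.** (Exactness near a minimizer)

Let Assumption 8 hold. Let $q^*$ be feasible for problem 1, and let $I$ be a set of constraints that are active at $q^*$, with multipliers $\mu_\nu>0$. Suppose that $L:=J-\sum_{\nu\in I}\mu_\nu\tilde\ell_\nu$ satisfies $\nabla L(q^*)=0$, and that $\nabla^2L(q^*)$ is positive definite on the orthogonal complement of the gradients $\nabla\tilde\ell_\nu(q^*)$, $\nu\in I$.

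Then there is $w_0>0$ with the following property. If $q^*\in\mathcal Q$, $w\le w_0$, and $\mathcal P$ contains the anchors of $q^*$, then for all valid single shooting factors

$$\operatorname{val}({\rm MS}_2^{\mathcal P})=J(q^*)\ \ge\ \operatorname{val}({\rm SS_{cv}})+\sum_{j,k}c_j\,\alpha^{N,j}_{{\rm cv},k}\,|\psi(q^*_k)|.$$

**Proof.** The inequality holds because $q^*$ is feasible for (SS$_{\rm cv}$), and Lemma 12 gives $\operatorname{val}({\rm MS}_2^{\mathcal P})\le J(q^*)$. It remains to bound the objective of a feasible $\Lambda$ from below.

Put $\zeta:=q-q^*$ and $\Sigma:=\sum_k\|\zeta_k\|^2$. All derivatives below are taken at $q^*$. Apply Lemma 13 with $m=0$. The midpoints of the chain rule enclosures differ from the true derivatives by at most the radii, which are $O(w)$. By linearity, each fixed affine function $\ell$ therefore satisfies

$$\big\|\ell-\tilde\ell(q^*)-\nabla\tilde\ell^{\,T}\zeta\big\|\le Kw\sqrt\Sigma,\tag{14}$$

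$$\Big|\Lambda\big(\ell-\tilde\ell(q^*)-\nabla\tilde\ell^{\,T}\zeta-\tfrac12\zeta^T\nabla^2\tilde\ell\,\zeta\big)\Big|\le Kw\Sigma,\tag{15}$$

with $K$ independent of $\mathcal Q$ and $\Lambda$. We use one sufficiently large $K$ for the finitely many functions below.

Let $\nu\in I$, and let $v$ be the variable in $\ell_\nu$. Its interval in $\mathcal Q$ or $\mathcal B_i$ has the active bound as an end point, and its width is some $\omega\le Kw$. Hence $\psi(v)=\ell_\nu^2-\omega\ell_\nu$. It follows that $\Lambda(\ell_\nu)\ge0$ and $\|\ell_\nu\|^2\le Kw\Lambda(\ell_\nu)$. With (14) and $\tilde\ell_\nu(q^*)=0$, we obtain

$$\|\nabla\tilde\ell_\nu^{\,T}\zeta\|^2\le2Kw\,\Lambda(\ell_\nu)+2K^2w^2\Sigma.\tag{16}$$

By Finsler's lemma,<sup>19</sup> the second-order hypothesis yields $\rho,\gamma>0$ such that the matrix

$$\nabla^2L+\rho\sum_{\nu\in I}\nabla\tilde\ell_\nu\nabla\tilde\ell_\nu^{\,T}$$

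has no eigenvalue below $2\gamma$. Apply (15) to $\ell=c^Ts^N-\sum_{\nu\in I}\mu_\nu\ell_\nu$, for which $\tilde\ell=L$, and then use (16):

$$
\begin{aligned}
\Lambda(c^Ts^N)-J(q^*)&\ge\sum_{\nu\in I}\mu_\nu\Lambda(\ell_\nu)+\gamma\Sigma-\frac\rho2\sum_{\nu\in I}\|\nabla\tilde\ell_\nu^{\,T}\zeta\|^2-Kw\Sigma\\
&\ge\sum_{\nu\in I}(\mu_\nu-\rho Kw)\Lambda(\ell_\nu)+\big(\gamma-Kw-\rho|I|K^2w^2\big)\Sigma.
\end{aligned}
$$

The last expression is nonnegative for small $w$. □

The gain is strict whenever $q^*$ is interior to $\mathcal Q$ and one of the products $c_j\alpha^{N,j}_{{\rm cv},k}$ is positive. Such a box plays the role of an exclusion region,<sup>20</sup> and it is certified here by a single semidefinite program.

## 5 | EXAMPLES

The first example limits what any relaxation of this kind can achieve.

**Definition 18.** (Shooting relaxations of degree $d$)

Let $V_i$ be the space of polynomials of degree at most $d$ in $(s^i,q,s^{i+1})$. A *shooting relaxation of degree $d$* minimizes $\Lambda(c^Ts^N)$ over linear functionals $\Lambda$ on $V_0+\dots+V_{N-1}$, subject to constraints $\Lambda|_{V_i}\in\mathcal C_i$. Here $\mathcal C_i$ is any convex set that contains the evaluations at all points $(s,q,F^i(s,q))\in\mathcal B_i\times\mathcal Q\times\mathcal B_{i+1}$.

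Problem (MS$_{\rm cv}$) has degree one. Problem (MS$_2$) has degree two, by Lemma 12 with all controls in every $K_i$. The definition also admits the exact convex hull on each interval.

**Theorem 19.** (Sharpness)

For $d\ge1$, consider the states $x=(\xi,\eta)$ with

$$\dot\xi=q,\qquad\dot\eta=(d+1)\xi^dq-q^{d+1}-q,\qquad x(0)=0.$$

Let $t_f=1$, $c=(1,1)$, $\mathcal X_i=[-2,2]^2$, and $\mathcal Q=[-r,r]$ with $0<r\le1$. Single shooting with the Gershgorin factors of the exact Hessian ranges gives the optimal value $0$.

There is $\theta_d>0$, with $\theta_1=1$, such that the following holds for every grid, every interior node $\tau$, and all interval data. Every shooting relaxation of degree $d$ has value at most

$$-\theta_d\,(\tau-\tau^{d+1})\,r^{d+1}.$$

**Proof.** The solution is $\xi=tq$ and $\eta=-tq-(t-t^{d+1})q^{d+1}$, and it stays in $[-2,2]^2$. Since $x(1)=(q,-q)$, the objective and the factors at $t_f$ vanish. This proves the first claim.

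Substituting $v=u^{d+1}$ turns the monomials $u^av^b$ with $a+b\le d$ into distinct powers of $u$. The evaluations at the points $(u,u^{d+1})$, $u\in[-1,1]$, therefore span the dual of the space of polynomials $P(u,v)$ of degree at most $d$. So there are finitely many $u_l\in[-1,1]$ and $\omega_l\in\mathbb R$ with

$$P(0,1)=\sum_l\omega_lP(u_l,u_l^{d+1})\quad\text{for all such }P.$$

Taking $P=1$ shows $\sum_l\omega_l=1$. Let $\omega_l^\pm$ be the positive and negative parts, and put $\theta_d:=1/\sum_l\omega_l^+$. Then

$$\sum_l\theta_d\omega^+_lP(u_l,u_l^{d+1})=\theta_dP(0,1)+\sum_l\theta_d\omega_l^-P(u_l,u_l^{d+1}),\tag{17}$$

and both sides are convex combinations. For $d=1$, take the points $u=\pm1$ with weights $1/2$, which gives $\theta_1=1$.

Put $\kappa:=\tau-\tau^{d+1}$, and define the linear map

$$\Psi(u,v):=(\tau ru,\ -\tau ru-\kappa r^{d+1}v,\ ru).$$

For $q=ru$, the value of $(x,q)$ at time $\tau$ is $\Psi(u,u^{d+1})$. The point $\Psi(0,1)$ has control $0$ and state $(0,-\kappa r^{d+1})$, so it is an equilibrium. This state lies in $\mathcal B_i$ for all $t_i\ge\tau$. Indeed, these boxes contain $\{0\}\times[-t_ir,0]$, and $\kappa r^{d+1}\le\tau r$.

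On the intervals before $\tau$, let $\Lambda$ average the evaluations at the trajectories with $q=ru_l$, using the weights $\theta_d\omega_l^+$. On the intervals after $\tau$, use these trajectories with the weights $\theta_d\omega_l^-$, together with the equilibrium with weight $\theta_d$. The two groups of spaces $V_i$ share only the polynomials in $q$ and the state at $\tau$. On those, the two definitions agree by (17) and the linearity of $\Psi$. Thus $\Lambda$ is well defined, and it is feasible by convexity. Only the equilibrium contributes to the objective, which equals $-\theta_d\kappa r^{d+1}$. □

The case $d=2$ shows that the order $w^3$ in Theorem 15(c) cannot be improved. No fixed higher degree removes the loss entirely.

The case $d=1$ shows that (MS$_{\rm cv}$) can be weaker than (SS$_{\rm cv}$) on every grid with an interior node and on arbitrarily small boxes. This happens even if both use the same data. For an interval of length $h$,

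$$F^i(\xi,\eta,q)=\big(\xi+hq,\ \eta+2h\xi q+(h^2-h)q^2-hq\big).$$

Take the exact ranges as enclosures. The Hessians are constant and do not involve $\eta$, the Jacobian rows of $\xi$ and $q$ are constant, and the Jacobian column of $\eta$ is a unit vector. So the polynomials $\Theta^{0i,j}$ are constant, and the chain rule enclosures of the Hessians are exact. By Theorems 15 and 19,

$$\operatorname{val}({\rm MS_{cv}})\le-\tau(1-\tau)r^2<0=\operatorname{val}({\rm SS_{cv}})=\operatorname{val}({\rm MS}_2).$$

The second example shows the possible effect on the Branch&Bound tree.

**Proposition 20.** (Exponential gain)

Let $N\ge3$ be odd, $t_i=i$, and $\mathcal Q^0=[-1,1]^N$. Minimize $\eta(N)$ subject to

$$\dot\xi=q_{i+1},\quad\dot\eta=-2\xi q_{i+1}\quad\text{on }[i,i+1),\qquad\xi(0)=\eta(0)=0,\qquad|\xi(N)|\le1.$$

All other state bounds are $[-N^2,N^2]$. The optimal value is $-1$.

1. With exact ranges as derivative enclosures and any nonempty anchor sets, (MS$_2^{\mathcal P}$) has the value $-1$ on $\mathcal Q^0$.
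2. Suppose that $\mathcal Q^0$ is covered by boxes on each of which (SS$_{\rm cv}$) or (MS$_{\rm cv}$) has a value above $-2$. Then there are at least $\binom N{(N+1)/2}$ boxes. This remains true if (SS$_{\rm cv}$) uses any convex underestimators and concave overestimators of the states on each box, including the envelopes.

**Proof.** Along trajectories $\eta=-\xi^2$, which gives the optimal value. Write $s^i=(\xi_i,\eta_i)$. The shooting map is

$$F^i=\big(\xi_i+q_{i+1},\ \eta_i+\xi_i^2-(\xi_i+q_{i+1})^2\big).$$

Its first component is linear, so (5) gives $\|\xi_{i+1}-\xi_i-q_{i+1}\|=0$. Its second component is quadratic, so (6) gives

$$\Lambda(\eta_{i+1}-\eta_i)=\|\xi_i\|^2-\|\xi_i+q_{i+1}\|^2=\|\xi_i\|^2-\|\xi_{i+1}\|^2.$$

Summation yields $\Lambda(\eta_N)=-\|\xi_N\|^2$. This is at least $-1$ because $\psi(\xi_N)=\xi_N^2-1$, and the first claim follows.

There are $\binom N{(N+1)/2}$ vectors in $\{-1,1\}^N$ with sum $1$. Suppose that a box contains two of them, which differ in coordinate $k$. Their midpoint $\bar q$ has sum $1$ and $\bar q_k=0$, and the box contains $\bar q\pm e_k$, where $e_k$ is the $k$th unit vector. These two controls lead to the final states $(2,-4)$ and $(0,0)$. The average $\bar s$ of their trajectories ends at $(1,-2)$, so $\bar s^i\in\mathcal B_i$ for all $i$.

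At $\bar q$, every convex underestimator of $x^i$ is at most $\bar s^i$, and every concave overestimator is at least $\bar s^i$. Hence single shooting has a value of at most $-2$. Both trajectories also satisfy the convex matching inequalities of (MS$_{\rm cv}$), since their states lie in $\mathcal B_i$ for $i<N$. So $(\bar q,\bar s)$ is feasible for (MS$_{\rm cv}$) with the value $-2$. Each box of the cover therefore contains at most one of the vectors. □

## 6 | EXTENSIONS

The results carry over to several variants.

- *Scaled Gershgorin factors.* For positive weights $d_a$, use $2\|\zeta_a\|\|\zeta_b\|\le(d_b/d_a)\|\zeta_a\|^2+(d_a/d_b)\|\zeta_b\|^2$ in (3). Theorem 15 then holds for every scaling at once, with (MS$_2$) unchanged.
- *Endpoint interval arithmetic.* Split an entry of (4) as $P=P(0)+P_1+P_2$, where $P_1$ is linear and $P_2$ collects the higher terms. Any enclosure of the range of $P$ for arguments in $[-1,1]$ contains $[P]$ after it is widened by $2\|P_2\|_1$ on each side. Under Assumption 8, this widening is $O(w^2)$. If single shooting evaluates the chain rule in endpoint arithmetic, then (12) therefore holds up to $O(w^4)$.
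- *Enclosures on tightened boxes.* If better enclosures are known on $\mathcal B_i\times\mathcal Q$, one may also impose (5) and (6) for them, with anchors in these boxes. The constraints remain valid, and the proof of Theorem 15(a) gives dominance over (MS$_{\rm cv}$) with the corresponding smaller factors.

All results concern the quality of bounds. The semidefinite programs are larger than the αBB problems, and we prove no convergence rate for Algorithm 1. Whether the tighter bounds reduce the total runtime has to be settled by an implementation.

## 7 | SUMMARY

The αBB multiple shooting relaxation can be weaker than single shooting, even on arbitrarily small boxes. Matching conditions for second moments correct this because they are preserved under composition. They dominate the αBB multiple shooting relaxation and, for Hessian bounds composed in midpoint-radius arithmetic from the same data, the αBB single shooting relaxation on every grid and box. For linearly convergent data and arbitrary valid single shooting factors, the loss in the estimators is at most of third order. This is optimal for second moments, and no loss occurs on small boxes that contain a minimizer satisfying the strong second-order condition.

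## REFERENCES

1. Diedam H, Sager S. Global optimal control with the direct multiple shooting method. *Optim Control Appl Meth.* 2018;39:449-470.
2. Bock HG, Plitt KJ. A multiple shooting algorithm for direct solution of optimal control problems. *Proceedings of the 9th IFAC World Congress.* Budapest; 1984:242-247.
3. Adjiman CS, Dallwig S, Floudas CA, Neumaier A. A global optimization method, αBB, for general twice-differentiable constrained NLPs. I. Theoretical advances. *Comput Chem Eng.* 1998;22:1137-1158.
4. Esposito WR, Floudas CA. Deterministic global optimization in nonlinear optimal control problems. *J Global Optim.* 2000;17:97-126.
5. Papamichail I, Adjiman CS. A rigorous global optimization algorithm for problems with ordinary differential equations. *J Global Optim.* 2002;24:1-33.
6. Scott JK, Barton PI. Improved relaxations for the parametric solutions of ODEs using differential inequalities. *J Global Optim.* 2013;57:143-176.
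7. Song Y, Khan KA. Optimization-based convex relaxations for nonconvex parametric systems of ordinary differential equations. *Math Program.* 2022;196:521-565.
8. Anstreicher KM. On convex relaxations for quadratically constrained quadratic programming. *Math Program.* 2012;136:233-251.
9. Lasserre JB, Henrion D, Prieur C, Trélat E. Nonlinear optimal control via occupation measures and LMI-relaxations. *SIAM J Control Optim.* 2008;47:1643-1666.
10. Kang S, Xu X, Sarva J, Liang L, Yang H. Fast and certifiable trajectory optimization. arXiv:2406.05846; 2024.
11. Dong S, Shen Z, Reiter R, Huang H, Gao B, Chen H, Chen WH. A fast semidefinite convex relaxation for optimal control problems with spatio-temporal constraints. arXiv:2601.03055; 2026.
12. Fazlyab M, Morari M, Pappas GJ. Safety verification and robustness analysis of neural networks via quadratic constraints and semidefinite programming. *IEEE Trans Autom Control.* 2022;67:1-15.
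13. Dullerud GE, Paganini F. *A Course in Robust Control Theory: A Convex Approach.* New York: Springer; 2000.
14. Wilczak D, Zgliczyński P. $C^r$-Lohner algorithm. arXiv:0704.0720; 2007.
15. Rump SM. Fast and parallel interval arithmetic. *BIT.* 1999;39:534-554.
16. Grone R, Johnson CR, Sá EM, Wolkowicz H. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.* 1984;58:109-124.
17. Kelley JE. The cutting-plane method for solving convex programs. *J Soc Ind Appl Math.* 1960;8:703-712.
18. Lin Y, Stadtherr MA. Validated solutions of initial value problems for parametric ODEs. *Appl Numer Math.* 2007;57:1145-1162.
19. Finsler P. Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. *Comment Math Helv.* 1937;9:188-192.
20. Schichl H, Markót MC, Neumaier A. Exclusion regions for optimization problems. *J Global Optim.* 2014;59:569-595.

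## APPENDIX

In midpoint-radius arithmetic, the sum and the product of $a\pm r$ and $b\pm r'$ are

$$(a+b)\pm(r+r')\qquad\text{and}\qquad ab\pm(|a|r'+|b|r+rr').$$

The following elementary fact was used after Definition 7.

**Lemma 21.** (Midpoint-radius evaluation)

Let a polynomial $P$ be computed from real constants and indeterminates by any sequence of additions and multiplications. Carry out the same operations in midpoint-radius arithmetic, with $0\pm1$ for every indeterminate, and allow any intermediate result to be enlarged. Then the final interval contains $[P]$.

**Proof.** We have $[P]\subseteq a\pm r$ if and only if $\|P-a\|_1\le r$. This property holds for the inputs and is preserved by enlargement. It is preserved by addition because of the triangle inequality. For products, use the submultiplicativity of $\|\cdot\|_1$ and the identity

$$PP'-ab=a(P'-b)+b(P-a)+(P-a)(P'-b).$$

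The claim follows by induction over the operations. □
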